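# FedAvg Is Not POCS: The Quadratic Cost of Approximate Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

When all clients share a minimizer, a round of Federated Averaging (FedAvg) resembles a round of parallel projections onto the clients' solution sets. This analogy underlies FedExP and later extrapolation methods. We show that it fails at the point that matters for acceleration. Let $\kappa$ be the regularity constant of the solution sets. With exact projections, or with proximal local updates, a server can halve the squared distance to the solutions in $O(\sqrt\kappa)$ rounds. With local gradient descent at step size $1/L$, every deterministic server optimizer needs $\widetilde\Omega(\kappa)$ rounds. This holds for two convex clients with polylogarithmic local condition numbers, and for every number of local steps above a threshold of order $\log^2\kappa$. If clients train to convergence, it holds even when the server sees individual updates. Without a bound on local conditioning, the complexity for converged clients is exactly $\Theta(\kappa)$ at every step size up to $1/L$, and FedExP attains it.

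## 1 Introduction

In FedAvg (McMahan et al., 2017), clients run gradient steps on their own objectives and a server combines their updates. A common way to speed it up is to pass the average update to a better server optimizer (Reddi et al., 2021).

**Approximate Projections.** Jhunjhunwala et al. (2023) gave this approach a geometric basis. In the overparameterized convex regime, training amounts to finding a common point of the clients' solution sets. Local training then plays the role of the projection in the Projection Onto Convex Sets (POCS) algorithm. Their method FedExP adapts the extrapolated step of Pierra (1984) to these approximate projections.

**Server Acceleration.** With exact projections, the average update is the gradient of half the mean squared distance to the sets. Nesterov's method then reduces the number of rounds from $\kappa$ to $\sqrt\kappa$. For least squares, converged local training is an exact projection, so the same gain is available. This leads to our question: *for general convex clients with a common minimizer, can some server extract from local training the speedup that projections allow?*

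**Our Contributions.** For deterministic servers, the answer is no.

- We construct two well-conditioned clients on which any server optimizer needs $\Omega(\kappa/\log^7\kappa)$ rounds (Theorem 1). On the same instance, exact projections, proximal updates and even a single local step all allow $\widetilde O(\sqrt\kappa)$ rounds.
- For clients that train to convergence, we determine the minimax complexity $\Theta(\kappa)$, so FedExP is optimal up to a constant (Theorem 2). This bound holds even if the server sees every local iterate.
- Our main tool makes gradient descent on one well-conditioned convex function execute a prescribed sequence of projections exactly (Lemma 1).

**Related Work.** Zhu et al. (2024) make the link between FedAvg and parallel projections rigorous for linear models. Li et al. (2024) and Anyszka et al. (2024) analyze extrapolation for proximal clients, whose updates are gradients of Moreau envelopes. Closest to our question, Charles & Rush (2022) show that FedAvg updates need not form a gradient field, and they study server momentum when the updates do. Khaled et al. (2025) study an outer Nesterov step for identically distributed clients.

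Published lower bounds are mainly of two kinds. Some concern a particular rule, such as local SGD with constant step sizes (Patel et al., 2024) or the Polyak step (He et al., 2025). Others allow general distributed algorithms and therefore stop at the accelerated rate (Arjevani & Shamir, 2015; Patel et al., 2024). We fix the client procedure and leave the server arbitrary. Appendix A credits the techniques we use.

## 2 Problem Formulation and Preliminaries

We minimize $F=\frac1M\sum_{i=1}^M F_i$ over $\mathbb R^d$, starting from $w^{(0)}=0$. Write $S_i=\arg\min F_i$ and $S=\bigcap_iS_i$. Let $F_i^*$ and $F^*$ be the minimum values, $P_C$ the projection onto $C$, and $t_+=\max\{t,0\}$.

**FedAvg.** Given a model $w$, client $i$ returns
$$\Delta_i=w-T_iw,\qquad T_i=(I-\eta_l\nabla F_i)^\tau .$$
We allow $\tau=\infty$, meaning the limit of gradient descent. Put
$$\bar\Delta=\frac1M\sum_i\Delta_i,\qquad A=\frac1M\sum_i\|\Delta_i\|^2 .$$
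FedAvg moves to $w-\bar\Delta$. FedExP moves to $w-\eta_g\bar\Delta$, where $\eta_g=\max\{1,A/(2(\|\bar\Delta\|^2+\epsilon))\}$ and $\epsilon>0$.

**Server Optimization.** A server is any deterministic procedure, with unlimited memory and computation, that interacts with the clients for $R$ rounds and outputs a point $\hat w$.

- An *aggregating server* broadcasts one model per round and receives $\bar\Delta$ and $A$. This covers FedExP, server momentum, outer Nesterov steps, FedAdagrad and FedAdam.
- An *unrestricted server* may send each client a different model, and it receives every $\Delta_i$.

Neither is confined to a bounded region or to the span of past updates.

## 3 Proposed Construction

### 3.1 Motivation for the Construction

The hard instance has to be nonlinear. For $\tau=\infty$, the map $T_i$ is idempotent and nonexpansive, and a linear map with these two properties is an orthogonal projection.

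We place one coordinate, called a *key*, at each node of a binary tree. All keys start at 1 and equal 0 at the solution. No key may exceed its parent's key, and the disagreement between the two clients pushes the root key down.

An exact projection would spread this push over the whole tree and expose the direction of the solution. Our local training instead passes the push along one branch and restores the keys behind it. At most one new key changes per round.

### 3.2 Incorporating Projections in Local Training

The following lemma uses two extra coordinates as a clock that selects the current set.

**Lemma 1.** *Let $K\ge3$ and $\delta=1/(144K^{3/2})$. Let $C_2,\dots,C_K$ be closed convex subsets of a Euclidean space $X$, all containing the nonempty set $C=C_K$. There is a convex 1-smooth function $f$ on $\mathbb R^2\times X$ with the following properties.*

1. *It vanishes on $\{0\}\times C$, and $f(y)\ge \operatorname{dist}^2(y,\{0\}\times C)/(8000K^2)$ for all $y$.*
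2. *Suppose $t\in\mathbb R$ and $x_0\in X$ satisfy $\operatorname{dist}(P_{C_2}x_0,C)\le\delta t_+$. Then $\tau\ge4K$ gradient steps of size 1 from $(t(1,1),x_0)$ end at*
$$\big(\lambda(-1,1),\ P_{C_K}\cdots P_{C_2}x_0\big)$$
*for some $\lambda\ge0$. If $\tau=\infty$, then $\lambda=0$.*

### 3.3 Proposed Instance

Take a complete binary tree of height $H\ge2$, with root $o$ and $n=2^{H+1}-1$ nodes. The space $X$ has three coordinates per node $v$: a key $z_v$, a marker $m_v$ and an auxiliary coordinate $a_v$. Write $e(\cdot)$ for coordinate vectors and $\mathbf 1=\sum_ve(z_v)$. Define
$$C=\{x:\ m=a=0,\quad 0\le z\le1,\quad z_{v'}\le z_v\text{ whenever }v'\text{ is a child of }v\}.$$
List the nodes in post-order: left subtree, right subtree, then the node itself. Let $E_j$ be the span of the first $j$ key directions.

**Transfers Along Edges.** Set $B=20H$ and $\varrho=\cos^B(\pi/B)$, so that $\varrho\ge1-\frac{\pi^2}{2B}\ge1-\frac1{4H}$. For $0\le l\le H$, put
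$$\gamma_l=(16H)^{-1/2}\Big(1-\frac1{2H}\Big)^{-l/2},\qquad \beta_l=\sqrt{\varrho-2\gamma_l^2}.$$
Since $\gamma_l^2\le\frac1{8H}$, we have $\beta_l^2\ge1-\frac1{2H}$. Hence
$$\gamma_{l+1}\beta_l\ge\gamma_l. \tag{1}$$
For a node $v$ at depth $l$ and a child $v'$, let
$$\nu_{v'}=e(m_v)-\beta_l\,e(m_{v'})+\gamma_l\big(e(z_{v'})-e(z_v)\big),\qquad\text{so that }\|\nu_{v'}\|^2=1+\varrho .$$
Associate with this edge the $B$ half-spaces
$$a_{v'}\cos\frac{k\pi}B\ \ge\ \frac{\langle\nu_{v'},x\rangle}{\|\nu_{v'}\|}\sin\frac{k\pi}B,\qquad k=1,\dots,B. \tag{2}$$
Each of them contains $C$.

**The Sequence of Sets.** Let $p=e(m_o)-\gamma_0e(z_o)$ and $C_2=C+\mathbb R_+p$. Go through the depths $l=0,\dots,H-1$, taking first the group of left edges and then the group of right edges leaving that depth. For each group, append $B$ sets, the $k$-th being the intersection over the group of the $k$-th half-spaces (2). End with $C_K=C$. Thus $K=40H^2+3$.

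**Lemma 2.** *Let $0\le j\le n-2$, $\lambda\in\mathbb R$ and $x_0\in\mathbf 1+E_j+\lambda p$. Then*
$$\operatorname{dist}(P_{C_2}x_0,C)\le2\lambda_+\qquad\text{and}\qquad P_{C_K}\cdots P_{C_2}x_0\in\mathbf 1+E_{j+1}.$$

**The Two Clients.** Identify $E_j$ with $\{0\}\times E_j$, and define
$$u=\big((1,1),\ \delta p/2\big),\qquad t_0=\frac{\delta\gamma_0}{2\|u\|^2},\qquad y^0=(0,\mathbf 1)+t_0u,\qquad V=\mathbb Ry^0+E_{n-1}.$$
Both $u$ and $((-1,1),0)$ are orthogonal to $V$. Let $J=2P_V-I$ be the reflection in $V$. The clients hold $f$ and $f\circ J$, with $f$ from Lemma 1, and the starting point is $y^0$.

## 4 Convergence Analysis

**Assumption 1** (Overparameterized convex regime). Each $F_i$ is convex and $L$-smooth, and $S\ne\emptyset$.

**Assumption 2** (Linear regularity). For some $\kappa\ge1$ and all $w$,
$$\operatorname{dist}^2(w,S)\le\frac\kappa M\sum_i\operatorname{dist}^2(w,S_i).$$

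This is the standard condition for linear convergence of projection methods (Bauschke & Borwein, 1996). Some of our statements also bound the conditioning of the local problems.

**Assumption 3** (Local conditioning). For all $i$ and $w$,
$$F_i(w)-F_i^*\ge\frac L{2\Lambda}\operatorname{dist}^2(w,S_i).$$

We first record the upper bounds, which follow from standard arguments.

**Proposition 1.** *Under Assumptions 1 and 2, the following numbers of rounds suffice to halve $\operatorname{dist}^2(\cdot,S)$. The last three rows also use Assumption 3.*

| Client update | Server | Rounds |
|---|---|---|
| Gradient descent, $\tau=\infty$, $\eta_l\le1/L$ | FedAvg or FedExP | $O(\kappa)$ |
| Exact projection onto $S_i$ | Nesterov | $O(\sqrt\kappa)$ |
| Gradient descent, any $\tau$, $\eta_l=1/L$ | FedAvg or FedExP | $O(\kappa\Lambda)$ |
| One gradient step | Nesterov | $O(\sqrt{\kappa\Lambda})$ |
| Minimizer of $F_i+\frac L{2\Lambda}\Vert\cdot-w\Vert^2$ | Nesterov | $O(\sqrt\kappa)$ |

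**Theorem 1** (Well-conditioned clients). *There is an absolute constant $c_0$ with the following property. Let $R\ge2$, $\eta_l=1/L$ and $c_0\log^2R\le\tau\le\infty$. For every aggregating server, there is a two-client problem in dimension $O(R)$ that satisfies Assumptions 1–3 with*
$$\kappa\le c_0R\log^7R,\qquad\Lambda\le c_0\log^4R,$$
*and on which the output after $R$ rounds obeys*
$$\operatorname{dist}^2(\hat w,S)>\tfrac12\operatorname{dist}^2(w^{(0)},S). \tag{3}$$
*If $\tau=\infty$, the same holds for every unrestricted server.*

Assumptions 2 and 3 give $F-F^*\ge L\operatorname{dist}^2(\cdot,S)/(2\kappa\Lambda)$. This converts (3) into a bound on the loss.

**Corollary 1.** *On the problem of Theorem 1, with $D=\operatorname{dist}(w^{(0)},S)$,*
$$F(\hat w)-F^*\ge\frac{LD^2}{4c_0^2\,R\log^{11}R}.$$

Dropping Assumption 3 removes the logarithms and allows smaller step sizes.

**Theorem 2** (General convex clients). *Let $R\ge1$, $0<\eta_l\le1/L$ and $\tau=\infty$. For every unrestricted server, even one that also receives all local iterates, there is a two-client problem that satisfies Assumptions 1 and 2 with $\kappa\le320R$ and on which (3) holds.*

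**Discussion.** Theorem 2 and Proposition 1 give the minimax complexity $\Theta(\kappa)$ for converged clients, against $O(\sqrt\kappa)$ for projections. Theorem 1 shows that the gap does not depend on badly conditioned local problems. On its instance, FedExP needs $\widetilde O(\kappa)$ rounds and the three accelerated methods need $\widetilde O(\sqrt\kappa)$.

In terms of the loss, the best FedExP iterate has error at most $LD^2/(2R)$, by (4) below. Corollary 1 shows that no aggregating server improves this by more than logarithmic factors. With a single local step, the rate $LD^2/R^2$ is attainable.

## 5 Further Insights into Local Training

**Local training discards useful information.** In Theorem 1, the first local gradient would be enough for acceleration. The later steps erase what it reveals. A remedy must therefore change what clients send. They can report their first gradient as well, or add the proximal term of FedProx (Li et al., 2020). The proximal subproblem in Proposition 1 has condition number $\Lambda+1$, which is polylogarithmic on our instance.

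**Scope.** These are worst-case bounds, and they are compatible with gains from extrapolation on particular data. They concern deterministic servers and full-batch clients. Theorem 1 uses $\eta_l=1/L$. For smaller step sizes we have only Theorem 2, whose instance has exponentially large $\Lambda$.

## 6 Conclusion

The approximate projections of FedAvg support the $O(\kappa)$ round complexity of POCS, and FedExP attains it. They do not support the $O(\sqrt\kappa)$ complexity that true projections allow, under any deterministic server. It remains to treat randomized servers, and well-conditioned clients with smaller step sizes.

## References

- W. Anyszka, K. Gruntkowska, A. Tyurin, P. Richtárik. Tighter performance theory of FedExProx. arXiv:2410.15368, 2024.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- H. Bauschke, J. Borwein. On projection algorithms for solving convex feasibility problems. SIAM Review, 1996.
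- A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
- J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Math. Program., 2022.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- C. He, W. Gao, B. Jiang, M. Udell, S. Zhang. New results on the Polyak stepsize. arXiv:2512.06231, 2025.
- H. Hundal. An alternating projection that does not converge in norm. Nonlinear Anal., 2004.
- D. Jhunjhunwala, S. Wang, G. Joshi. FedExP: Speeding up federated averaging via extrapolation. ICLR, 2023.
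- A. Khaled et al. Understanding outer optimizers in Local SGD. arXiv:2509.10439, 2025.
- H. Li, K. Acharya, P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France, 1965.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation. arXiv:2610.38354, 2026.
- J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
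- G. Pierra. Decomposition through formalization in a product space. Math. Program., 1984.
- S. Reddi et al. Adaptive federated optimization. ICLR, 2021.
- H. Zhu, H. Vardhan, A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

# Appendix

## A Additional Related Work

**Other Oracle Models.** Park & Ryu (2022) prove tight lower bounds for general nonexpansive maps using affine operators. As noted in Section 3.1, converged clients with affine updates can be accelerated, so such instances do not apply here. Novoselov et al. (2026) study federated minimax complexity under interpolation with stochastic oracles.

**Techniques.** Revealing coordinates one at a time under an adversarial rotation goes back to Nemirovski & Yudin (1983); see also Carmon et al. (2020). The instance for Theorem 2 modifies the classical maximum-of-linear-functions example. Smoothing such maxima by infimal convolution appears in Guzmán & Nemirovski (2015). Turning a vector by many nearby projections, as in (2), is the classical quantum Zeno device, used for convex projections by Hundal (2004). Bolte & Pauwels (2022) design convex counterexamples by prescribing sublevel sets.

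## B Proofs

We begin with three standard facts.

**Moreau envelope** (Moreau, 1965). If $g$ is proper, closed and convex, then $f(y)=\min_{y'}\{g(y')+\frac12\|y-y'\|^2\}$ is convex and 1-smooth, and $y-\nabla f(y)=\operatorname{prox}_g(y)$. Moreover, $y'=\operatorname{prox}_g(y)$ exactly when $y-y'\in\partial g(y')$.

**Minorant rule.** If $\hat g\le g$, $y'=\operatorname{prox}_{\hat g}(y)$ and $\hat g(y')=g(y')$, then $y'=\operatorname{prox}_g(y)$. This is immediate from the definition.

**Lemma 3** (Rotation). *Consider clients $f_1,f_2$ on $\mathbb R^N$, a point $y^0$, and subspaces $U_0\subset\dots\subset U_R$. Suppose that for each $j<R$, models in $y^0+U_j$ produce reported update vectors in $U_{j+1}$. Then for every server there is a linear isometry $O:\mathbb R^N\to\mathbb R^{N+2R+1}$ such that, on the clients $F_i(w)=f_i(y^0+O^\top w)$, the output satisfies $O^\top\hat w\in U_R$.*

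*Proof.* Define $O$ as any isometry on $U_0$. After the server chooses its models for round $j$, extend $O$ to $U_j\cap U_{j-1}^\perp$, with image orthogonal to $O(U_{j-1})$ and to all models sent so far. At the end, extend it to $U_R^\perp$ in the same way, with image also orthogonal to $\hat w$. There are at most $2R+1$ server vectors to avoid, so the dimension suffices.

For a model $w$ sent in round $j$, the vector $O^\top w$ lies in $U_{j-1}$ and is already determined when $w$ is sent. The reported vectors are images under $O$ of vectors in $U_j$, and $A$ depends only on $O^\top w$. So all replies agree with the final $O$. ∎

This embedding preserves $\kappa$, $\Lambda$ and distances to the solution sets. In the lower bounds we take $L=1$, since multiplying the objectives by $L$ gives the general case.

### B.1 Proof of Proposition 1

Let $w^*=P_Sw$. Smoothness and convexity give
$$\langle\nabla F_i(w),w-w^*\rangle\ge F_i(w)-F_i^*+\tfrac1{2L}\|\nabla F_i(w)\|^2 .$$
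So the first local step lowers the squared distance to $w^*$ by at least $2\eta_l(F_i(w)-F_i^*)$, and later steps do not raise it. Averaging over clients yields
$$2\langle\bar\Delta,w-w^*\rangle\ge A+2\eta_l(F(w)-F^*).$$
For $w^+=w-\eta_g\bar\Delta$, it follows that
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\eta_g\big(A-\eta_g\|\bar\Delta\|^2\big)-2\eta_g\eta_l\big(F(w)-F^*\big). \tag{4}$$
Both methods have $\eta_g\ge1$ and $\eta_g\|\bar\Delta\|^2\le A$. With $\eta_l=1/L$, the squared distance therefore contracts by the factor $1-1/(\kappa\Lambda)$.

Now let $\tau=\infty$, so that $T_iw\in S_i$. If $\eta_g>1$, the decrease in (4) is at least $A/2\ge\operatorname{dist}^2(w,S)/(2\kappa)$. If $\eta_g=1$, then
$$\|w^+-w^*\|^2=\frac1M\sum_i\big(\|T_iw-w^*\|^2-\|T_iw-w^+\|^2\big)\le\|w-w^*\|^2-\frac{\operatorname{dist}^2(w^+,S)}\kappa .$$
In both cases the contraction factor is at most $1-1/(2\kappa)$.

In the remaining rows, $\bar\Delta=\nabla\phi$ for a convex 1-smooth $\phi$ that vanishes on $S$.

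- For projections, $\phi=\frac1{2M}\sum_i\operatorname{dist}^2(\cdot,S_i)\ge\operatorname{dist}^2(\cdot,S)/(2\kappa)$.
- For one step of size $1/L$, $\phi=(F-F^*)/L\ge\operatorname{dist}^2(\cdot,S)/(2\kappa\Lambda)$.
- For proximal updates, $\phi$ is the average Moreau envelope of the functions $\frac\Lambda L(F_i-F_i^*)$, so $\phi\ge\operatorname{dist}^2(\cdot,S)/(4\kappa)$.

Nesterov's method gives $\phi(\hat w)\le2\operatorname{dist}^2(w^{(0)},S)/(R+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). The three bounds follow. ∎

### B.2 Proof of Lemma 1

**The clock.** Put
$$\rho=4^{-1/K},\qquad q=\rho^{-1}-1\ge1/K,\qquad \alpha=1+\rho^{-1}\in[2,3],\qquad Q=q\operatorname{diag}(\alpha,1).$$
The points $s_k=(\rho^{2k},\rho^k)$ satisfy $s_0=(1,1)$ and $s_{k-1}-s_k=Qs_k$. Write $\|s\|_Q^2=s^\top Qs$. For $1\le k\le K$, let
$$N_k=\|s_k\|_Q\ge\frac1{4\sqrt K},\qquad b_k=\frac{Qs_k}{N_k},\qquad r=\frac1{4K}.$$

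Define an angle $\varphi(s)$ by requiring $(\sin\varphi,\cos\varphi)$ to be a positive multiple of $(\sqrt\alpha\,s^{(1)},s^{(2)})$. With $\varphi_k=\varphi(s_k)$,
$$\langle b_j,s\rangle=\|s\|_Q\cos(\varphi(s)-\varphi_j). \tag{5}$$
We have $\tan\varphi_k=\sqrt\alpha\rho^k\in[1/3,3]$. On this range, $d\varphi/d\ln\tan\varphi=\sin\varphi\cos\varphi\ge0.3$. So distinct $\varphi_k$ differ by at least $0.3\ln4/K\ge0.4/K$. Since $1-\cos\theta\ge0.4\theta^2$ for $|\theta|\le\pi/2$, we obtain
$$\langle b_k,s_k\rangle=N_k,\qquad\langle b_j,s_k\rangle\le(1-r^2)N_k\quad(j\ne k),\qquad 9\delta\le rN_k. \tag{6}$$

**The function.** Set $C_1=X$, and define
$$g_k(s,x)=\tfrac12\big(\langle b_k,s\rangle+r\operatorname{dist}(x,C_k)\big)_+^2,\qquad\omega(s,x)=\operatorname{dist}(x,C_2)-4\delta\langle s_0,s\rangle .$$
Let $g=\max_{1\le k\le K}g_k$ where $\omega\le0$, and $g=+\infty$ elsewhere. This function is proper, closed and convex, and it vanishes on $\{0\}\times C$. Let $f$ be its Moreau envelope. A gradient step of size 1 on $f$ is then $\operatorname{prox}_g$.

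**Growth.** We have $q\le\|b_k\|^2\le3q$. The vectors $b_1\propto(1+\rho,1)$ and $b_K\propto(\alpha/4,1)$ lie on opposite sides of $s_0$, at angles between $8^\circ$ and $19^\circ$ from it.

Where $g$ is finite, $\langle s_0,s\rangle\ge0$, so one of these two vectors is within $82^\circ$ of $s$. Hence $G=\sqrt{2g}$ satisfies
$$G\ge\sqrt q\,\|s\|/8,\qquad r\operatorname{dist}(x,C)\le G+\sqrt{3q}\,\|s\|\le15G .$$
Therefore $\|s\|^2+\operatorname{dist}^2(x,C)\le3700K^2G^2$. For a closed convex set, the envelope of $\operatorname{dist}^2/(2a)$ is $\operatorname{dist}^2/(2a+2)$. This proves part 1.

**The candidate trajectory.** Let $\mu\ge0$ be the least number such that
$$\big(\operatorname{dist}(x_0,C_2)-\mu\big)_+\le4\delta\,(t+4\delta\mu)\langle s_0,s_1\rangle .$$
Then $t'=t+4\delta\mu\ge t_+$. Obtain $x_1$ by moving $x_0$ toward $P_{C_2}x_0$ through the distance $\min\{\mu,\operatorname{dist}(x_0,C_2)\}$. For $2\le k\le K$, set $x_k=P_{C_k}x_{k-1}$. In particular, $x_2=P_{C_2}x_0$. Put $y_0=(ts_0,x_0)$ and $y_k=(t's_k,x_k)$ for $1\le k\le K$.

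Let $c=P_Cx_2$. Every $C_k$ contains $c$, so $\|x_k-c\|\le\delta t'$ for $k\ge2$. Also $\|x_1-x_2\|\le8\delta t'$. Consequently,
$$\operatorname{dist}(x_k,C_j)\le9\delta t'\qquad(1\le j,k\le K). \tag{7}$$

The choice of $\mu$ gives $\omega(y_1)\le0$ and $\mu\,\omega(y_1)=0$. For $k\ge2$, we have $\omega(y_k)\le0$ because $\langle s_0,s_k\rangle\ge5/16$. By (6) and (7), for $j\ne k$,
$$\langle b_j,t's_k\rangle+r\operatorname{dist}(x_k,C_j)\le t'N_k .$$
Thus $g(y_k)=g_k(y_k)$ for $1\le k\le K$.

**The first step.** The function $g_1+\mu\omega$ is a minorant of $g$ and agrees with it at $y_1$. Furthermore,
$$ts_0-t's_1=t'N_1b_1-4\delta\mu s_0,\qquad x_0-x_1\in\mu\,\partial\operatorname{dist}(\cdot,C_2)(x_1).$$
So $y_0-y_1\in\partial(g_1+\mu\omega)(y_1)$, and the minorant rule gives $\operatorname{prox}_g(y_0)=y_1$.

**Steps $2$ to $K$.** The set $\partial g_k(y_k)$ contains $t'N_k(b_k,r\xi)$ for every normal vector $\xi$ to $C_k$ at $x_k$ with $\|\xi\|\le1$. The vector $x_{k-1}-x_k$ is normal there, and by (6) and (7) its length is at most $t'N_kr$. Since also $s_{k-1}-s_k=N_kb_k$, we get $y_{k-1}-y_k\in\partial g_k(y_k)$. Hence $\operatorname{prox}_g(y_{k-1})=y_k$.

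**The remaining steps.** If $t'=0$, then $y_K$ is a minimizer and we are done. Otherwise, let $\psi(s)=\frac12\langle b_K,s\rangle_+^2$ on the half-plane $\langle s_0,s\rangle\ge0$, and $\psi=+\infty$ off it. Then $\psi(s)\le g(s,x)$.

By (5), the index $K$ maximizes $\langle b_j,s\rangle$ both at $s=s_K$ and at $s=(-1,1)$. It therefore does so on the cone $\Gamma$ that they generate. Since $x_K\in C$, we have $g(s,x_K)=\psi(s)$ on $\Gamma$. By the minorant rule, $x$ stays at $x_K$ and $s$ follows $\operatorname{prox}_\psi$ for as long as $s$ stays in $\Gamma$.

While the half-plane constraint is inactive, $s$ moves along $-b_K$. Each such step multiplies $\langle b_K,s\rangle$ by $(1+\|b_K\|^2)^{-1}\le\rho$. This line meets the boundary of the half-plane at $\frac{t'}4\frac{\alpha-1}{\alpha+4}(-1,1)$. There, the ratio of $\langle b_K,s\rangle$ to its value at $t's_K$ is
$$\frac{\alpha-1}{\alpha+4}\cdot\frac{1-\alpha/4}{1+\alpha/16}\ \ge\ \frac16\cdot\frac4{19}\ >\ \frac1{64}=\rho^{3K}.$$
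So the constraint becomes active within $3K$ further steps.

When it is active, the new point is a fixed fraction in $(0,1)$ of the projection of the old point onto $\mathbb R(-1,1)$. As the old point is in $\Gamma$, this is a positive multiple of $(-1,1)$. The constraint then remains active because $\langle b_K,s_0\rangle>0$, and $s$ tends to 0 along this ray. This proves part 2. ∎

### B.3 Proof of Lemma 2

Let $W_j$ be the set of nodes after the first $j$ in post-order. It contains the parent of each of its non-root members. We use the following fact twice:

$(*)$ If $z_v\ge1$ for all $v\in W_j$, then the keys of $P_Cx$ equal 1 on $W_j$.

Indeed, raising those keys of $P_Cx$ to 1 stays within $C$ and does not increase the distance to $x$.

**The first projection.** Write $x_0=x'+\lambda p$ with $x'\in\mathbf 1+E_j$, and let $c=P_Cx'$. By $(*)$, $c\in\mathbf 1+E_j$, so $x'-c\perp p$. The root key of $c$ equals 1, so $-p$ is normal to $C$ at $c$.

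The residual
$$x_0-(c+\lambda_+p)=(x'-c)-(-\lambda)_+\,p$$
is therefore normal to $C$ at $c$. Its inner product with $p$ is nonpositive, and is zero if $\lambda>0$. Hence $P_{C_2}x_0=c+\lambda_+p$. Since $\|p\|\le2$, the first claim follows.

**One edge.** Edges in the same group involve disjoint coordinates, so the projections act on them separately. For one edge, consider the complex number
$$\zeta=\langle\nu_{v'},x\rangle/\|\nu_{v'}\|+\mathrm i\,a_{v'},$$
which is initially real. The half-spaces (2) read $\operatorname{Im}(e^{-\mathrm ik\pi/B}\zeta)\ge0$.

If $\zeta\le0$, all of them hold and nothing moves. If $\zeta>0$, each projection turns $\zeta$ by $\pi/B$ and scales it by $\cos(\pi/B)$, ending at $-\varrho\zeta$. Since $\|\nu_{v'}\|^2=1+\varrho$, the net effect is
$$x\leftarrow x-\theta\nu_{v'},\qquad\theta=\langle\nu_{v'},x\rangle_+ .$$
Call this a *transfer of size $\theta$*. It changes $(m_v,z_v,m_{v'},z_{v'})$ by $\theta(-1,\gamma_l,\beta_l,-\gamma_l)$.

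**One branch.** Let $v^*$ be node number $j+1$. The set $W_{j+1}$ consists of the proper ancestors of $v^*$ and the subtrees hanging to the right of the path from $o$ to $v^*$. For a proper ancestor $v$ at depth $l$, define
$$I_v=(z_v-1)+\gamma_lm_v,\qquad Y_v=m_v-\gamma_l(z_v-1).$$

When depth $l$ is reached, $I_v\ge0$. For the root, $I_o=0$ by the definition of $p$. Any other ancestor started from $(z_v,m_v)=(1,0)$ and has received one transfer. So $I_v=(\gamma_l\beta_{l-1}-\gamma_{l-1})\theta\ge0$ by (1).

A transfer of size $\theta$ out of $v$ preserves $I_v$ and lowers $Y_v$ by $(1+\gamma_l^2)\theta$. A child with key 1 and marker 0 receives a transfer of size exactly $(Y_v)_+$. The child on the path is of this kind, so $Y_v\le0$ after its transfer and from then on. Consequently,
$$(1+\gamma_l^2)(z_v-1)=I_v-\gamma_lY_v\ge0 .$$
Deeper edges do not change $z_v$.

If the path goes left at $v$, the right child is processed afterwards and receives nothing. Its subtree has all keys 1 and all markers 0, so no transfer occurs inside it.

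Thus $z\ge1$ on $W_{j+1}$ before the last projection. Applying $(*)$ completes the proof. ∎

### B.4 Proof of Theorem 1

Take $H=\lceil\log_2(R+2)\rceil$, $\tau\ge4K$ and the clients of Section 3.3. Their solution sets are $S_1=\{0\}\times C$ and $S_2=JS_1$, and both contain 0. Lemma 1 gives $\Lambda=4000K^2=O(H^4)$, and $4K=O(H^2)$.

**Bounding $\kappa$.** Given $y$, let $y_i=P_{S_i}y$ and $d_i=\|y-y_i\|$. Let $z_o$ be the root key of $y_1$. Then $\langle u,y_1\rangle=-\delta\gamma_0z_o/2$, while $\langle u,y_2\rangle\ge0$ because $Ju=-u$. As $\|u\|\le2$,
$$z_o\le\frac{4(d_1+d_2)}{\delta\gamma_0}.$$
All keys of $y_1$ lie in $[0,z_o]$, so
$$\|y\|\le d_1+\sqrt n\,z_o\le\frac{5\sqrt n}{\delta\gamma_0}(d_1+d_2).$$
Hence $S=\{0\}$, and Assumption 2 holds with $\kappa=100n/(\delta\gamma_0)^2=O(2^HH^7)$.

**One key per round.** Let $j\le n-2$ and $y\in y^0+\mathbb Ru+E_j$. Then $y=(t(1,1),x_0)$ with $x_0\in\mathbf 1+E_j+\frac{t\delta}2p$. The first claim of Lemma 2 verifies the hypothesis of Lemma 1. The two lemmas then give
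$$T_1y\in y^0-t_0u+E_{j+1}+\mathbb R\big((-1,1),0\big), \tag{8}$$
where the last term is absent if $\tau=\infty$. Also, $T_2=JT_1J$.

For an aggregating server, take $U_j=E_j$. A model $y\in y^0+E_j$ lies in $V$, so $\frac12(T_1y+T_2y)=P_VT_1y$. By (8), this point is in $y^0+E_{j+1}$. Thus $\bar\Delta\in U_{j+1}$.

For an unrestricted server and $\tau=\infty$, take $U_j=\mathbb Ru+E_j$. The reflection $J$ preserves each $y^0+U_j$. So (8) gives $\Delta_1,\Delta_2\in U_{j+1}$.

In either case, Lemma 3 yields an embedding in which the output corresponds to a point of $y^0+U_R$. At least $n-1-R\ge2^H>n/2$ keys of that point equal 1. Its squared distance to $S$ therefore exceeds $n/2$. Since $y^0$ is an orthogonal projection of $(0,\mathbf 1)$, we have $\|y^0\|^2\le n$. This proves (3). ∎

### B.5 Proof of Theorem 2

We reuse some symbols for a new instance. Let $n=2R+1$ and work in $\mathbb R\times(\mathbb R^2)^n$, with $u$ the unit vector of the first factor.

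Choose $a_1,a_2\in\mathbb R^2$ with $\|a_i\|^2=1/4$ and $\langle a_1,a_2\rangle=-1/8$. Then $b=8(a_1+a_2)$ satisfies $\langle a_i,b\rangle=1$ and $\|b\|^2=16$. Let $\nu_{2j-1}$ and $\nu_{2j}$ equal $u$ plus, respectively, $a_1$ and $a_2$ placed in block $j$. All inner products $\langle\nu_k,\nu_l\rangle$ lie in $[0,5/4]$. Define
$$G(y)=\max_{l\le2n}5^{-l}\langle\nu_l,y\rangle_+ .$$
Client 1 holds the Moreau envelope of $G^2/2$, and client 2 holds $\langle u,y\rangle^2/2$. Start at $y^0=(0,b,\dots,b)$. Let $U_j$ be spanned by $u$ and the first $j$ blocks.

**Bounding $\kappa$.** Given $y$, let $d_i=\operatorname{dist}(y,S_i)$ and $P_{S_1}y=(v,x^1,\dots,x^n)$. Then $|v|\le d_1+d_2$, and $(0,x^1+vb,\dots,x^n+vb)\in S$. Hence
$$\operatorname{dist}(y,S)\le\big(1+\sqrt{16n+1}\big)(d_1+d_2),$$
which gives $\kappa\le106n\le320R$.

**One block per round.** Client 2 moves only along $u$. Consider client 1 started in $y^0+U_{j-1}$, and first run it with $G$ replaced by the truncation $\widehat G$ to indices $l\le2j$.

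From an iterate $y$, the proximal point is $y'=y-\sum_{l\le2j}\mu_l\nu_l$. Here $\mu_l\ge0$ and $\sum_l\mu_l\le\widehat G(y')/5$, and $\mu_l>0$ only if $l$ attains the maximum at $y'$. The next iterate is $(1-\eta_l)y+\eta_ly'$.

At all these points, block $j$ equals $b-t_1a_1-t_2a_2$ with $t_1,t_2\ge0$. Every omitted index $l>2j$ has $\langle\nu_l,y\rangle=\zeta:=1+\langle u,y\rangle$. For $l=2j-1$ and $l=2j$, the inner products are
$$v_1=\zeta-\frac{t_1}4+\frac{t_2}8,\qquad v_2=\zeta+\frac{t_1}8-\frac{t_2}4 .$$
In passing from an iterate to its proximal point or to the next iterate, $t_1$ does not decrease and $\zeta+t_2$ does not increase.

Consider the first step with $\mu_{2j}>0$, if there is one. At that step, $v_1(y')\le v_2(y')/5$ and $\sum_l\mu_l\le v_2(y')/25$. Therefore
$$v_1(y)\le v_1(y')+\frac54\sum_l\mu_l\le\frac{v_2(y')}4\le\frac{v_2(y)}4 .$$
Since $t_2=0$ at $y$, this says $\zeta\le3t_1/8$. So $\zeta+t_2\le t_1/2$ from then on.

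At every proximal point, then, either $t_2=0$ or $\zeta+t_2\le t_1/2$. In both cases $\zeta>0$ implies $v_2\ge\zeta$. Hence $G=\widehat G$ at every proximal point. By the minorant rule, the truncated run is the true run, and all its iterates, as well as their limit, lie in $y^0+U_j$.

By Lemma 3, at least $n-R$ blocks of the output still equal $b$. Each is at distance 4 from the cone $\{x:\langle a_1,x\rangle\le0,\ \langle a_2,x\rangle\le0\}$, because $b$ lies in its polar. The set $S$ is $\{0\}$ times the product of these cones. Thus
$$\operatorname{dist}^2(\hat w,S)\ge16(n-R)>8n=\tfrac12\operatorname{dist}^2(w^{(0)},S).\qquad∎$$
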